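# The Optimal Dimension of a Near-Isometric Embedding Is Hard to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data-aware dimensionality reduction method tries to embed a point cloud, with distortion at most $\varepsilon$, in as few dimensions as that cloud allows. We show that no efficient method, linear or not, comes close in general. Unless P = NP, for every $\gamma>0$ no polynomial-time algorithm distinguishes Euclidean clouds that embed linearly in $k$ dimensions from clouds for which *every* map needs $k^{2-\gamma}$ dimensions. A polynomial gap remains when the algorithm may increase $\varepsilon$ by a polynomial factor.

We also determine the best approximation exponent in terms of the aspect ratio $\Phi$. A variant of the ADAGIO method of Błasiok and Tsourakakis is within a factor $O(\Phi^4\log n)$ of the best nonlinear embedding, and the exponent $4$ cannot be lowered unless P = NP.

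## 1 Introduction

Random projections preserve all pairwise distances of a dataset without looking at it.

**Theorem 1 (JL lemma [16, 2]).** *Let $T\subset\mathbb R^d$ have $n$ points and let $0<\varepsilon<1/2$. With probability $0.99$, a scaled random sign matrix with $O(\varepsilon^{-2}\log n)$ rows preserves all squared distances in $T$ up to a factor $1\pm\varepsilon$.*

A particular dataset may need far fewer dimensions. For an arbitrary map $f:T\to\mathbb R^m$, let

$$\text{distortion}(f)=\max_{x\ne y}\left|\frac{\|f(x)-f(y)\|}{\|x-y\|}-1\right|.$$

Let $\dim(T,\varepsilon)$ be the least $m$ for which some map has distortion at most $\varepsilon$. The *aspect ratio* $\Phi$ of $T$ is its largest distance divided by its smallest.

Methods such as NuMax [13] and ADAGIO [8] adapt the embedding to the data in order to save dimensions. Bourgain, Dirksen and Nelson [9] raised the question of finding $\dim(T,\varepsilon)$ from $T$ and $\varepsilon$. Błasiok and Tsourakakis [8] asked for better data-aware methods, and conjectured that exact optimization over linear maps is NP-hard. To our knowledge, no inapproximability bound for $\dim(T,\varepsilon)$ was known.

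Such a bound faces three obstacles. The input is already Euclidean. All of its distances are specified, so there are no missing entries in which to hide a witness. Finally, the algorithm may use a nonlinear map and many extra dimensions.

**Contributions.** Fix $\gamma>0$. The lower bounds below assume P ≠ NP.

- **A quadratic gap.** No polynomial-time algorithm distinguishes $\dim(T,\varepsilon)\le k$ from $\dim(T,\varepsilon)\ge k^{2-\gamma}$. If distortion $D\varepsilon$ is allowed, the second bound becomes $k^{2-\gamma}/D^2$ (Theorem 3). The good embedding can be taken linear, so the conjecture of [8] follows as a by-product, under Turing reductions.
- **The JL exponent is computationally optimal.** No polynomial-time method always reaches dimension $\varepsilon^{-2+\gamma}$, even on clouds that embed in about $\varepsilon^{-4/3}$ dimensions (Theorem 4).
- **ADAGIO has the optimal dependence on the aspect ratio.** With iterated PCA, it approximates $\dim(T,\varepsilon)$ within $O(\Phi^4\log n)$, with no loss in distortion (Theorem 2). A ratio of $\Phi^{4-\gamma}\operatorname{polylog} n$ is impossible (Theorem 4).

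Our hard instances have polynomially small $\varepsilon$. Any polynomial gap requires this, since Theorem 1 is an $O(\varepsilon^{-2}\log n)$-approximation.

**Roadmap.** Section 2 discusses earlier work. Section 3 gives the algorithm, Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Related Work

**Random projections.** Larsen and Nelson [17] proved that Theorem 1 is optimal in the worst case for nearly all $\varepsilon$, and Jain [15] obtained the sharp bound in the remaining range. These results do not address how well one can embed a cloud that admits a better embedding.

**Data-aware embeddings.** NuMax [13] replaces rank by nuclear norm. ADAGIO [8] appends to a PCA projection a random projection of the residual. Grant, Hegde and Indyk [11] and Sheth, Garg and Dasgupta [24] give guarantees relative to the best orthogonal projection. Our benchmark is the best map of any kind.

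**Hardness.** Minimum distortion into a fixed dimension is hard to approximate within polynomial factors for general metrics [6, 19]. Those results allow no extra dimensions. Gaps in the rank are known for positive semidefinite matrix completion [12, 10]. The closest result is by Chawin and Haviv [10], who obtain a factor of order $1/(\varepsilon^2\log(1/\varepsilon))$ for constant entrywise error $\varepsilon$. Their input is a partial matrix.

**Techniques.** Section 3 combines ADAGIO with iterated PCA, as in [1], and with the trace argument behind Alon's rank bound [4]. Section 4 uses translation-invariant Gram matrices, familiar from Lasserre relaxations [23], and randomized Hadamard transforms [3]. Its decoding from short consistent lists is in the spirit of Barto and Kozik [7]. Placing short vectors at distant sites is a standard obstruction to linear maps; see [14]. Carrying an offset along a thin strip is related to the counterexample to the Lang–Plaut problem [21].

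## 3 Proposed Method

We use the following consequence of polarization throughout. If $f$ has distortion $\delta\le1$ and the points $x,x',y,y'$ have diameter at most $\ell$, then

$$\big|\langle f(x)-f(x'),f(y)-f(y')\rangle-\langle x-x',y-y'\rangle\big|\le6\delta\ell^2.\tag{1}$$

Translate and scale $T$ so that it contains the origin and its smallest distance is $1$.

> **Algorithm 1: ADAGIO with iterated PCA**
>
> **Require:** a cloud $T$ and an integer $k$.
>
> 1. Set $Y\leftarrow T$. While $Y\neq\emptyset$, compute the top $k$-dimensional singular subspace of $Y$, and delete from $Y$ the $\lceil|Y|/2\rceil$ points nearest to it.
> 2. Let the rows of $P$ be an orthonormal basis of the sum of these subspaces.
> 3. Let $S$ be a JL matrix with $\Theta(\Phi^4k\log n)$ rows.
> 4. Output $w\mapsto(Pw,\;S(w-P^\top Pw))$.

**Theorem 2.** *If $0<\varepsilon<1$ and $\dim(T,\varepsilon)\le k$, then with probability $0.99$ Algorithm 1 has distortion at most $\varepsilon$. Its target dimension is $O(\Phi^4k\log n)$.*

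***Proof.*** View a subset $Y$ of $N$ points as a $d\times N$ matrix. By (1), $Y^\top Y=G+E$, where $G$ has rank at most $k$ and $|E_{ij}|\le6\varepsilon\Phi^2$. Let $P_G$ project onto the column space of $G$. Then

$$\|Y-YP_G\|_F^2=\operatorname{tr}((I-P_G)E)\le\operatorname{tr}E+\sqrt k\,\|E\|_F\le12\varepsilon\Phi^2\sqrt k\,N.$$

Since $YP_G$ has rank at most $k$, PCA does at least as well. By Markov's inequality, each deleted point has squared distance at most $24\varepsilon\Phi^2\sqrt k$ from the current subspace. Thus, for all $x,y\in T$,

$$\|(I-P^\top P)(x-y)\|^2\le96\varepsilon\Phi^2\sqrt k\,\|x-y\|^2.$$

Apply Theorem 1 to the residuals with accuracy $1/(96\Phi^2\sqrt k)$. Every squared distance is then preserved up to $1\pm\varepsilon$. The loop runs $O(\log n)$ times, which gives the dimension bound. QED

Trying $k=1,2,4,\dots$ and checking the distortion gives an $O(\Phi^4\log n)$-approximation of $\dim(T,\varepsilon)$.

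## 4 Hardness Results

**Theorem 3.** *Fix $0<\gamma<1/2$. Unless P = NP, no polynomial-time algorithm, given a rational cloud $T$ and numbers $k,\varepsilon$, distinguishes the following cases.*

- *Some linear map into $\mathbb R^k$ has distortion at most $\varepsilon$ on $T$.*
- *For every $1\le D\le k^{1/2-\gamma}$, we have $\dim(T,D\varepsilon)\ge k^{2-\gamma}/D^2$.*

*This holds for clouds with $n\le k^{O_\gamma(1)}$ points.*

**Theorem 4.** *The same statement holds with the second case replaced by $\dim(T,\varepsilon)\ge k^{3/2-\gamma}$, even on inputs with $\varepsilon\ge k^{-3/4}$ and $\Phi\le2k^{1/8}$.*

On the inputs of Theorem 4, both Theorem 1 and Theorem 2 give $O(k^{3/2}\log k)$ dimensions. Hence neither the exponent in $\varepsilon^{-2}$ nor the exponent in $\Phi^4$ can be improved efficiently.

### 4.1 Setup

We reduce from 2-colorability of 3-uniform hypergraphs, which is NP-complete [18]. By adding isolated vertices, assume that the number $h$ of vertices is a sufficiently large power of two. Fix a multiple $C$ of $8$ with $C\ge100/\gamma$, and set

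$$b=h^C,\qquad r=b/h^{44},\qquad\tau=h^{-8},\qquad\theta=h^{-20},\qquad\eta=h/\sqrt b.$$

Implicit constants may depend on $C$.

**Synopsis.** Section 4.2 encodes a coloring as a linear map that keeps certain subspaces orthogonal. Section 4.3 chooses vectors whose inner products this map changes by at most $\eta$. This lets us specify all distances without knowing the coloring. Section 4.4 arranges the vectors at several scales, so that every near-isometry nearly preserves the required orthogonality.

**Tools.** Write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms. We use four standard facts.

- **(F1)** We have $\|X^\top Y\|_1\le\|X\|_F\|Y\|_F$. An $s\times s$ matrix with entries bounded by $a$ has trace norm at most $as^{3/2}$. In any orthonormal basis, the $\ell_1$ norm of the diagonal is at most the trace norm.
- **(F2)** For $p\ge2$, a polynomial of degree at most $4$ in independent uniform signs has $L^p$ norm at most $p^2$ times its $L^2$ norm [20, Chapter 9].
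- **(F3)** Let $\Omega$ be an $M\times r$ matrix of independent uniform signs. If $K\succeq0$ has trace $1$ and $\|K\|\le1/s$, then $\|\Omega^\top K\Omega-I\|$ has $L^p$ norm $O_p(\sqrt{r/s}+r/s)$. This follows from the Hanson–Wright inequality [22] and a net of size $9^r$. In particular, if $P$ is an orthogonal projection of rank $s$, then $\|P\Omega\|$ has $L^p$ norm $O_p(\sqrt{s+r})$.
- **(F4)** For constant $p$, one can construct in polynomial time a sample space of $p$-wise independent uniform signs [5].

### 4.2 From colorings to orthogonality tests

Let $\mathcal H$ be an orthogonal sum of copies of $\mathbb R^b$, called *blocks*. Each block has a type in $\{1,2,3,4\}$.

A *slab* is a matrix $q^{-1/2}(S_1+\dots+S_q)$, where the $S_t$ are isometries from $\mathbb R^b$ onto blocks of distinct types. A *test of size $M$* is a pair $(Z,Z')$ of concatenations of slabs, each with $M$ orthonormal columns, such that $Z^\top Z'=0$. The size $M$ is always a power of two.

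**Lemma 1.** *In polynomial time one can construct $\mathcal H$ and a list of tests with the following properties.*

*(a) If the hypergraph is 2-colorable, there is a linear map $\Pi:\mathcal H\to(\mathbb R^b)^4$ that sends each block of type $t$ isometrically onto the $t$-th summand and satisfies $(\Pi Z)^\top\Pi Z'=0$ for every test.*

*(b) Suppose that $m\le b^2$, that a linear map $U:\mathcal H\to\mathbb R^m$ is isometric on each block, and that $\|(UZ)^\top UZ'\|_1\le\tau M$ for every test. Then the hypergraph is 2-colorable.*

***Proof.*** **Queries.** Let $\mathbb F$ be the field with $b^5$ elements. We use variables $x\in\mathbb F_2^h$ and $y\in\mathbb F$, and fix a nonzero $\mathbb F_2$-linear functional $\psi(y)$.

A *probe* is either a fingerprint $\phi_\alpha(x)=\sum_ix_i\alpha^{i-1}$ with $\alpha\in\mathbb F$, or the restriction $\phi_J(x)=x|_J$ to an edge $J$. Put the vertices at the leaves of a complete binary tree. For a node $v$, let $\phi^v$ apply $\phi$ after zeroing all coordinates not below $v$.

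A *query* is a tuple of at most four maps, each of the form $\phi^v$, $x_i+x_j$, $y$ or $\psi$. It is an $\mathbb F_2$-linear function of $(x,y)$, and its possible values are its *answers*. For a query $Q$, let $Q^*$ be the space of $\mathbb F_2$-linear functionals that factor through $Q$. Write $Q'\le Q$ if $Q'^*\subseteq Q^*$. Put $\Lambda=\mathbb F_2^{\log_2b}$ and $A_Q=Q^*\times\Lambda$. There are polynomially many queries, and each $A_Q$ has polynomial size.

Let $\mathcal H_0$ have an orthonormal basis $e_{\chi,\lambda}$, with $\chi\in\bigcup_QQ^*$ and $\lambda\in\Lambda$. Its blocks are the ranges of the matrices $E_\chi=(e_{\chi,\lambda})_\lambda$.

**Identities.** Consider the following conditions on a linear map $\Psi$ defined on $\mathcal H_0$.

- **(I1)** For $Q'\le Q$ and $g\in A_Q$, the families $(\Psi e_a)_{a\in A_{Q'}}$ and $(\Psi e_{a+g})_{a\in A_{Q'}}$ have the same Gram matrix.
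- **(I2)** For $c\in\mathbb F\setminus\{0\}$, the Gram matrix of $(\Psi e_{\chi,\lambda})_{(\chi,\lambda)\in A_y}$ is unchanged when each $\chi(y)$ is replaced by $\chi(cy)$.
- **(I3)** For each edge $\{i,j,l\}$, we have $\sum_\chi(\Psi E_0)^\top\Psi E_\chi=0$, where $\chi$ ranges over $x_i+x_j$, $x_j+x_l$, $x_i+x_l$ and $\psi$.

The identity map satisfies all three. If $x$ is a proper coloring, so does the map

$$\Pi_0e_{\chi,\lambda}=(-1)^{\chi(x,0)}e_\lambda\in\mathbb R^b.$$

Indeed, in (I3) the first three signs sum to $-1$ and the last is $1$.

Each condition has the form $\sum_{t=1}^q(\Psi F_t)^\top\Psi F'_t=0$ with $q\in\{2,4\}$. Here all $2q$ matrices have the same number $M$ of columns, and each is a concatenation of isometries onto distinct blocks.

**Tests.** Let $\mathcal H=\mathcal H_0\otimes\mathbb R^4$, with the blocks of $\mathcal H_0\otimes e_t$ having type $t$. For each condition, and all $F,F'$ among its $2q$ matrices, include the tests

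$$(F\otimes e_t,\;F'\otimes e_{t'})\quad(t\ne t'),\qquad\Big(F\otimes\tfrac{e_1+e_t}{\sqrt2},\;F'\otimes\tfrac{e_1-e_t}{\sqrt2}\Big)\quad(t\ne1).$$

Also include

$$\Big(q^{-1/2}\sum_tF_t\otimes e_t,\;\;q^{-1/2}\sum_tF'_t\otimes e_t\Big).$$

The map $\Pi=\Pi_0\otimes I$ proves (a).

For (b), let $U_t$ be the restriction of $U$ to the $t$-th copy of $\mathcal H_0$. Up to $O(\tau M)$ in trace norm, the first tests remove all cross terms between copies, and the second give $(U_tF)^\top U_tF'=(U_1F)^\top U_1F'$. The last test then shows that $U_1$ satisfies the condition up to $O(\tau M)$ in trace norm.

**Local distributions.** The vectors $u_a=U_1e_a$ have unit length. Let $\rho_Q$ be the Gram matrix of $(u_a)_{a\in A_Q}$ divided by $|A_Q|$. It has trace $1$ and rank at most $m$. Its diagonal in the Fourier basis is a probability distribution $\nu_Q$ on the characters of $A_Q$, with Fourier coefficients

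$$\widehat\nu_Q(a)=\mathbb E_{g\in A_Q}\langle u_g,u_{g+a}\rangle.\tag{2}$$

A character of $A_Q$ consists of an answer to $Q$ and an element of $\Lambda$. Discarding the latter, we obtain a random answer to each query. These answers have three properties.

*Concentration: the $m$ likeliest answers have total probability $1-O(\tau)$.* The average of all translates of $\rho_Q$ is $\operatorname{diag}(\nu_Q)$ in the Fourier basis. By (I1), it is within $O(\tau)$ of $\rho_Q$ in trace norm. If $P$ projects onto the range of $\rho_Q$, then $\operatorname{tr}(P\operatorname{diag}(\nu_Q))\ge1-O(\tau)$. This trace is at most the sum of the $m$ largest probabilities.

*Consistency: if $Q'\le Q$, the marginal of $\nu_Q$ is within $O(\tau)$ of $\nu_{Q'}$ in total variation.* Average the normalized Gram matrix of $(u_{a+g})_{a\in A_{Q'}}$ over $g\in A_Q$. By (2), its Fourier diagonal is this marginal. Now apply (I1) and (F1).

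*Validity: the answer to $\phi_J$ is monochromatic with probability $O(\tau)$.* By (I2), the law of the answer to $y$ is $O(\tau)$-close to its average over scalings. That average gives equal weight to all nonzero elements. Since $m\le(|\mathbb F|-1)/2$, concentration forces the answer to be $0$ with probability $1-O(\tau)$. Next, by (2), $b^{-1}\operatorname{tr}((U_1E_0)^\top U_1E_\chi)$ is the mean of $(-1)^\chi$ under the one-bit query $\chi$. Taking traces in (I3) and using consistency gives

$$\mathbb E\big[1+(-1)^{x_i+x_j}+(-1)^{x_j+x_l}+(-1)^{x_i+x_l}\big]=O(\tau).$$

The bracket is four times the indicator of a monochromatic edge.

**Decoding.** A *random probe* is a uniform fingerprint with probability $1/2$, and the restriction to a uniform edge otherwise. An assignment *explains* an answer if the query takes that value on it.

For each node $v$ we build a list $L_v$ of at most $m$ assignments to the vertices below $v$. Let $\mathrm{err}_v$ be the probability, for uniform $\alpha$ and a random probe $\phi$, that no member of $L_v$ explains the answer to $(\phi_\alpha^v,\phi^v)$. At a leaf we list both assignments, so $\mathrm{err}_v=0$.

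Let $v$ have children $v',v''$. Write $\phi^{[v]}=(\phi^{v'},\phi^{v''})$ and $L=L_{v'}\times L_{v''}$. By consistency, some member of $L$ explains the answer to $Q=(\phi_\alpha^{[v]},\phi^{[v]})$, except with probability at most

$$\xi=\mathrm{err}_{v'}+\mathrm{err}_{v''}+O(\tau).$$

Call $\alpha$ *good* if $\phi_\alpha^{[v]}$ is injective on $L$. Distinct polynomials of degree less than $h$ agree at fewer than $h$ points. Hence $\alpha$ is bad with probability at most $m^2h/|\mathbb F|\le\tau$.

Fix a good $\alpha_0$ whose conditional failure probability is at most $2\xi$. Let $L_v$ consist of the members of $L$ that explain one of the $m$ likeliest answers to $\phi_{\alpha_0}^{[v]}$. Then $|L_v|\le m$.

When $\alpha=\alpha_0$, concentration and consistency show that $L_v$ explains the answer to $Q$, except with probability $2\xi+O(\tau)$. By consistency, the same bound holds for the query $\phi^{[v]}$ alone. Conditioning on $\phi$ being a fingerprint at most doubles it.

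Now let $\alpha$ be uniform again. Except with probability $5\xi+O(\tau)$, the element $\alpha$ is good, a member of $L$ explains the whole answer to $Q$, and a member of $L_v$ explains its first half. By injectivity these two members coincide. Therefore

$$\mathrm{err}_v\le5(\mathrm{err}_{v'}+\mathrm{err}_{v''})+O(\tau).$$

At the root the error is $O(10^{\log_2h}\tau)=O(h^{-4})$.

Finally, fix $\alpha_0$ such that $\phi_{\alpha_0}$ is injective on the root list and the conditional error is $O(h^{-4})$. Decode an answer to $\phi_{\alpha_0}$ into the list member $x^*$ that explains it, or into a fixed assignment if there is none. For a uniform edge $J$, the answer to $(\phi_{\alpha_0},\phi_J)$ has second part equal to $x^*|_J$ and not monochromatic, except with probability $O(h^{-4})$. By consistency, the law of $x^*$ is $O(\tau)$-close to one that does not depend on $J$. So some coloring leaves an $O(h^{-4})$ fraction of the edges monochromatic. There are fewer than $h^3$ edges, so this coloring is proper. QED

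### 4.3 Hiding the coloring

A *frame* is a matrix with unit columns. An *arrangement* is a list of frames in one Euclidean space, together with a set of *links*. A link is a pair of frames $W,W'$, each with $r$ columns, such that $W^\top W'=0$.

A *realization* in $\mathbb R^m$ assigns a vector $u(w)$ to each column $w$ of each frame. We apply $u$ to matrices column by column. A realization is *$(\delta_1,\delta_2,\zeta)$-accurate* if:

- it changes inner products within a frame, including squared norms, by at most $\delta_1$;
- it changes all inner products by at most $\delta_2$;
- it satisfies $\|u(W)^\top u(W')\|_1\le\zeta r$ for every link.

**Lemma 2.** *In polynomial time one can construct a list of arrangements, in which distinct columns of a frame are at distance at least $1$, with the following properties.*

*(a) If the hypergraph is 2-colorable, some arrangement in the list has a $(0,\eta,0)$-accurate realization in $\mathbb R^{6b}$.*

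*(b) Suppose that some arrangement in the list has a $(\theta/\sqrt b,\theta,\zeta)$-accurate realization in $\mathbb R^m$, where $b\le m\le b^2$ and $\zeta^2m/b\le h^{-64}$. Then the hypergraph is 2-colorable.*

***Proof.*** We first use independent random signs, and remove the randomness later. Let $H_M$ be the orthogonal Walsh–Hadamard matrix. Let $\mathcal P_M$ be a polynomial-size space of $M\times r$ sign matrices with $p$-wise independent entries, where $p=2C$. Write $\circ$ for the entrywise product.

**Construction.** Start with an empty frame for each block. For each test, and each of its two sides $Z$, do the following with fresh signs.

1. For each slab $S=q^{-1/2}\sum_tS_t$ of $Z$, draw a sign vector $\sigma$ and put $O=\operatorname{diag}(\sigma)H_b$. Add the columns of each $S_tO$ to the frame of their block. Make each column of $SO$ a one-column frame. Let $\widetilde Z$ be the concatenation of the matrices $SO$.
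2. Draw an $M\times r$ sign matrix $G$. For each $\omega\in\mathcal P_M$ and each column $g$ of $G\circ\omega$, compute $\widetilde Z\operatorname{diag}(g)H_M$ by the fast transform. This takes $\log_2M$ rounds, each replacing pairs of columns $z,z'$ by $(z\pm z')/\sqrt2$. Make every vector that appears a one-column frame.
3. For each $\omega\in\mathcal P_M$ and $1\le j\le M$, put $\Omega=\operatorname{diag}(\sqrt M\,H_Me_j)(G\circ\omega)$. The columns of $M^{-1/2}\widetilde Z\Omega$ are outputs of Step 2. Create the *dense frame*
$$W=\sqrt{1-\theta}\,M^{-1/2}\widetilde Z\Omega+\sqrt\theta\,Y,$$
where $Y$ consists of $r$ new coordinate vectors.

Link every dense frame from one side of a test to every dense frame from its other side. The total number of columns is polynomial in $h$.

**Completeness.** Let $\Pi$ be as in Lemma 1(a), and put $\Delta=\Pi^\top\Pi-I$. Consider two vectors $z,z'$ from Step 1. If they use the same $O$, then $z^\top\Delta z'=0$, because $\Pi$ is isometric on a sum of blocks of distinct types.

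Otherwise $z=SOe_i$ and $z'=S'O'e_j$ for slabs $S,S'$ and independent $O,O'$. Both $\Pi S$ and $\Pi S'$ are isometries, so $\|S^\top\Delta S'\|\le2$. Hence

$$\mathbb E(z^\top\Delta z')^2=\|S^\top\Delta S'\|_F^2/b^2\le4/b.$$

A vector from Step 2 has the form $\sum_ic_iG_{il}z_i$, where $c$ is a fixed unit vector and the $z_i$ come from Step 1. Expand and use $z_i^\top\Delta z_i=0$. This gives $\mathbb E(z^\top\Delta z')^2\le8/b$ for any two vectors from Steps 1 and 2. Each $z^\top\Delta z'$ has degree at most $4$ in the signs. By (F2), with a sufficiently large even constant $p'$, and a union bound,

$$|z^\top\Delta z'|\le\sqrt{h/b}\quad\text{for all such pairs}\tag{3}$$

with probability $1-o(1)$.

The matrix $\Pi\widetilde Z$ is a concatenation of $M/b$ isometries. So $K=(\Pi\widetilde Z)^\top\Pi\widetilde Z/M$ has trace $1$ and norm at most $1/b$, as does $I/M$. Each $\Omega$ is uniform and independent of $K$. Since $\sqrt{r/b}=\theta/h^2$, (F3) and a union bound give

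$$\|\Omega^\top K\Omega-I\|\le\theta/2,\qquad\|\Omega^\top\Omega/M-I\|\le\theta/2\tag{4}$$

for all dense frames, with probability $1-o(1)$.

The second bound in (4) separates the columns of each dense frame. The calculation for Step 1, with $I$ in place of $\Delta$, separates the columns of each block frame with probability $1-o(1)$.

Assume these events hold. Realize each vector $z$ from Steps 1 and 2 by $\Pi z/\|\Pi z\|$. Realize a dense frame by

$$u(W)=\sqrt{1-\theta}\,M^{-1/2}\Pi\widetilde Z\Omega+\sqrt\theta\,\overline Y,$$

where

$$\overline Y^\top\overline Y=I+\frac{1-\theta}{\theta}\Big(\frac{\Omega^\top\Omega}M-\Omega^\top K\Omega\Big).$$

By (4), this Gram matrix lies between $0$ and $2I$, so $\overline Y$ exists. Place $\overline Y$ in a fifth copy of $\mathbb R^b$ if it belongs to the first side of a test, and in a sixth copy otherwise. Rotate each $\overline Y$ independently at random within its copy. For some choice of rotations, all inner products between columns of different matrices $\overline Y$ are $O(\sqrt{\log b/b})$.

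Inner products within frames and across links are now exact. By (3), all others change by $O(\sqrt{h/b})\le\eta$.

**Removing the randomness.** The estimates (3) and (4), and separation, follow from Markov's inequality applied to polynomials of degree at most $4p'$ in the signs. For (4), use the trace of the $p'$-th power, which costs a factor $r$ in the failure probability. So $4p'$-wise independent signs suffice when $p'$ is a large enough constant. Enumerate such a sample space, and keep the arrangements that satisfy the separation condition. This proves (a).

**Soundness.** Fix an arrangement from the list and a realization $u$ as in (b). We first extract a linear map.

A block frame is a union of orthonormal bases of its block. For two such bases $P,P'$, (F1) gives $\|u(P)^\top u(P')-P^\top P'\|_1\le\theta b$. Expanding the square, we get

$$\|u(P')-u(P)P^\top P'\|_F^2\le4\theta b.$$

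Fix one basis $P$, and let $V$ be an isometric polar factor of $u(P)$. Since $(s-1)^2\le|s^2-1|$ for each singular value $s$, we have $\|u(P)-V\|_F^2\le\theta b$. Define $U=VP^\top$ on this block, and use any isometry on a block with an empty frame. Then $\|u(P')-UP'\|_F\le3\sqrt{\theta b}$ for every basis $P'$ in the frame.

A linear relation among boundedly many columns, with bounded coefficients, holds for their images up to error $O(\sqrt\theta)$. This is because the squared error is determined by inner products. Hence $\|u(\widetilde Z)-U\widetilde Z\|_F=O(\sqrt{\theta M})$.

Each round of Step 2 is right multiplication by an orthogonal matrix, so it adds $O(\sqrt{\theta M})$ to the Frobenius error. Also, the image of each column of a dense frame is within $O(\sqrt\theta)$ of the image of the corresponding output of Step 2.

Put $A=M^{-1/2}U\widetilde Z$, so that $\|A\|_F\le2$. From now on, expectations are over a uniform pair $(\omega,j)$. The preceding estimates give

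$$\mathbb E\|u(W)-A\Omega\|_F^2=O(r\theta\log^2M)\le rh^{-18}.$$

The entries of $\Omega$ are $p$-wise independent, so $\mathbb E\,\Omega\Omega^\top=rI$. Define $\widehat A=r^{-1}\mathbb E[u(W)\Omega^\top]$. For every matrix $X$, Cauchy–Schwarz gives

$$\langle\widehat A-A,X\rangle=r^{-1}\mathbb E\langle u(W)-A\Omega,\;X\Omega\rangle\le h^{-9}\|X\|_F.$$

Thus $\|\widehat A-A\|_F\le h^{-9}$. Define $A'$, $\widehat A'$, $W'$ and $\Omega'$ in the same way for the other side of the test, using an independent pair $(\omega',j')$.

Choose a partial isometry $V$ of rank at most $m$ with $\langle V,\widehat A^\top\widehat A'\rangle=\|\widehat A^\top\widehat A'\|_1$. Every pair $W,W'$ is linked, so

$$\|\widehat A^\top\widehat A'\|_1=r^{-2}\,\mathbb E\big\langle\Omega^\top V\Omega',\;u(W)^\top u(W')\big\rangle\le\frac\zeta r\,\mathbb E\|\Omega^\top V\Omega'\|.$$

Suppose for a moment that the signs are fully independent. Apply (F3) to $V\Omega'$, and then to the projection of $\Omega$ onto the range of $V\Omega'$, which has dimension at most $r$. This shows that $\|\Omega^\top V\Omega'\|$ has $L^p$ norm $O(\sqrt{rm})$.

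The $p$-th power of the Schatten $p$-norm has degree $p$ in each sign matrix, so $p$-wise independence preserves its expectation. For our distribution we therefore have

$$\mathbb E\|\Omega^\top V\Omega'\|=O(r^{1/p}\sqrt{rm})\le h\sqrt{rm}.$$

It follows that

$$\|A^\top A'\|_1\le h\zeta\sqrt{m/r}+O(h^{-9})=O(h^{-9})\le\tau.$$

Since $\widetilde Z$ is $Z$ times an orthogonal matrix, $\|(UZ)^\top UZ'\|_1\le\tau M$. Lemma 1(b) completes the proof. QED

### 4.4 From arrangements to point clouds

Give each frame $W$ a unit vector $c_W\in\mathbb R^{O(\log b)}$, with pairwise inner products at most $1/10$ in absolute value. A greedy search over normalized sign vectors finds these in polynomial time. Any four of them have Gram matrix at least $0.7I$.

For an integer $R\ge2$, the *site* of $W$ consists of the point $(Rc_W,0)$ and the points $(Rc_W,w)$, where $w$ ranges over the columns of $W$. We define two clouds.

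- The cloud $T_{\rm site}$ consists of all sites, after adding a new frame $[W\,|\,W']$, with its own site, for each link.
- The cloud $T_{\rm rod}$ consists of the original sites and one *rod* for each link $(W,W')$. Put $c(s)=R((1-s)c_W+sc_{W'})$. The rod contains the points
$$(c(s),0),\qquad(c(s),(1-s)w),\qquad(c(s),sw')$$
for $s=1/R,\dots,1-1/R$, all columns $w$ of $W$, and all columns $w'$ of $W'$.

The rods make the error across a link linear in $\delta R^2$, up to logarithms, where the joint sites give only its square root. This is what raises the exponent from $3/2$ to $2$.

**Lemma 3.** *(a) A $(0,\eta,0)$-accurate realization in $\mathbb R^{6b}$ gives an embedding of either cloud into $\mathbb R^{7b}$ with distortion at most $2\eta/R^2$.*

*(b) An embedding of either cloud into $\mathbb R^m$ with distortion $\delta\le1$ gives an $(O(\delta),O(\delta R^2),\zeta)$-accurate realization in $\mathbb R^m$, where*

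$$\zeta=\begin{cases}O(R\sqrt\delta+\delta\sqrt r)&\text{for }T_{\rm site},\\[2pt]O(\delta R^2\log^2R+\delta R\sqrt r\log R)&\text{for }T_{\rm rod}.\end{cases}$$

***Proof.*** (a) Keep the first component of each point, and replace each offset $\lambda w$ by $\lambda u(w)$. A joint frame reuses the images of its two halves, so it is realized exactly.

Consider two points with offsets $\lambda w$ and $\lambda'w'$ from frames $W$ and $W'$. Their distance is unchanged if an offset is zero, or if the frames are equal or linked. Otherwise their squared distance changes by at most $2\eta\lambda\lambda'$. In that case, the difference of their first components has coefficient $R\lambda$ on $c_W$ and $-R\lambda'$ on $c_{W'}$, and involves at most four site vectors. Its squared length is therefore at least $0.7R^2(\lambda^2+\lambda'^2)\ge R^2\lambda\lambda'$. This proves (a).

(b) Let $f$ be the embedding, and put $u(w)=f(Rc_W,w)-f(Rc_W,0)$. A site has diameter $O(1)$ and the cloud has diameter $O(R)$. So (1) gives the first two accuracy bounds.

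Fix a link $(W,W')$. In $T_{\rm site}$, (1) shows that the image of each column at the joint site is within $O(R\sqrt\delta)$ of its image at its own site. At the joint site, inner products between the two halves are $O(\delta)$. Now (F1) gives the stated $\zeta$.

In $T_{\rm rod}$, let $A_i$ for $0\le i<R$ and $B_j$ for $0<j\le R$ be the matrices with columns

$$\frac{f(c(i/R),(1-i/R)w)-f(c(i/R),0)}{1-i/R}\qquad\text{and}\qquad\frac{f(c(j/R),(j/R)w')-f(c(j/R),0)}{j/R},$$

respectively. Then $A_0=u(W)$ and $B_R=u(W')$.

Two consecutive cross-sections of the rod together have diameter $O(1)$. Expanding squared column norms and using (1), we obtain

$$\|A_i-A_{i+1}\|_F=O\Big(\frac{R\sqrt{r\delta}}{R-i-1}\Big),\qquad\|B_{j+1}-B_j\|_F=O\Big(\frac{R\sqrt{r\delta}}j\Big).$$

So each sequence has total length $O(R\sqrt{r\delta}\log R)$ in Frobenius norm.

For $j\in\{i,i+1\}$, (1) and $W^\top W'=0$ bound every entry of $A_i^\top B_j$ by

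$$O\Big(\frac{\delta R^2}{(R-i)j}\Big)=O\Big(\frac{\delta R}{R-i}+\frac{\delta R}j\Big).$$

Now write

$$A_0^\top B_R=A_0^\top B_1+\sum_{j=1}^{R-1}A_j^\top(B_{j+1}-B_j)+\sum_{j=1}^{R-1}(A_0-A_j)^\top(B_{j+1}-B_j).$$

The first two terms together have entries $O(\delta R\log R)$, hence trace norm $O(r^{3/2}\delta R\log R)$. By (F1), the trace norm of the last sum is at most the product of the two total lengths, which is $O(r\delta R^2\log^2R)$. Dividing by $r$ gives the stated $\zeta$. QED

### 4.5 Proofs of Theorems 3 and 4

Put $k=7b$ and $\varepsilon=3\eta/R^2$, with $R$ chosen below. Build a cloud for each arrangement in Lemma 2. Each cloud has $k^{O(1)}$ points and smallest distance at least $1/R$.

Round the coordinates to rationals, and give each point a small entry in a new coordinate of its own. Do this so that no point moves by more than $\varepsilon/(100R)$. Distances change by a factor $1\pm\varepsilon/50$. The resulting cloud is affinely independent, so every map on it agrees with a linear map up to translation.

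If the hypergraph is 2-colorable, Lemmas 2(a) and 3(a) show that at least one cloud has a linear embedding into $\mathbb R^k$ with distortion at most $\varepsilon$.

Suppose that it is not 2-colorable. An embedding of a rounded cloud into $\mathbb R^m$ with distortion $D\varepsilon$ has distortion at most $\delta=2D\varepsilon$ on the original cloud. Pad its target to dimension $m'=\max(m,b)$.

**Theorem 3.** Use $T_{\rm rod}$ with $R=\sqrt b$, and let $1\le D\le k^{1/2-\gamma}$. Since $b^\gamma\ge h^{100}$, Lemma 3(b) gives a $(\theta/\sqrt b,\theta,\zeta)$-accurate realization with

$$\zeta=O(D\eta\log^2b)\le Dh^2/\sqrt b.$$

If $m<k^{2-\gamma}/D^2$, then $m'\le b^2h^{-68}/D^2$. Hence $\zeta^2m'/b\le h^{-64}$, contradicting Lemma 2(b).

**Theorem 4.** Use $T_{\rm site}$ with $R=b^{1/8}$ and $D=1$. Then $\varepsilon=3hb^{-3/4}\ge k^{-3/4}$. Before rounding, all distances lie between $1$ and $\sqrt{2.2R^2+4}$, so $\Phi\le2k^{1/8}$. Lemma 3(b) gives a $(\theta/\sqrt b,\theta,\zeta)$-accurate realization with $\zeta\le h^2b^{-1/4}$. If $m<k^{3/2-\gamma}$, then $m'\le b^{3/2}h^{-68}$. Again $\zeta^2m'/b\le h^{-64}$, contradicting Lemma 2(b).

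In both theorems, a colorable hypergraph produces at least one cloud of the first kind, and a non-colorable hypergraph produces only clouds of the second kind. Running a distinguishing algorithm on the whole list would decide colorability in polynomial time. QED

## 5 Conclusion

**Summary.** Even when a cloud has a near-isometric linear embedding in $k$ dimensions, an efficient method may need almost $k^2$ dimensions, whatever kind of map it uses. The difficulty comes from distances at different scales. For bounded aspect ratio, PCA followed by a random projection of the residual is within $O(\log n)$ of optimal. Its exponent in the aspect ratio is the best possible unless P = NP.

**Open Problems.** Our lower bounds need small $\varepsilon$. For constant $\varepsilon$, can $\dim(T,\varepsilon)$ be approximated within $o(\log n)$? Theorems 3 and 4 use $\varepsilon\approx k^{-3/2}$ and $\varepsilon\approx k^{-3/4}$, respectively. What is the best efficiently achievable dimension between these two values?
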